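# Sharp Distortion of Balanced Graph Metrics via Random Spanning Trees and Interlacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a positive definite $K\times K$ metric matrix that satisfies scaled Gershgorin constraints, we ask how well it can be approximated by a *graph metric matrix*, whose signed feature graph must be balanced. Balance is what enables Gershgorin disc perfect alignment (GDPA), and we determine its price. One graph metric always reproduces all squared distances within a factor $K$. This is exactly optimal for odd $K$, and optimal up to an additive $1/(K-1)$ for even $K$. The key is an inequality that bounds the sign of a random spanning tree path by the signed Laplacian energy. We then show that the dependence on $K$ disappears as soon as a sum of *two* graph metrics is allowed. For a sum of $r\ge2$ graph metrics, the worst-case factor is $1+\Theta(2^{-r})$ uniformly in $K>2^r$, and equals $1$ for $K\le 2^r$. Three graph metrics achieve a factor below $3.69$ in every dimension.

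**Index Terms.** Metric learning, signed graphs, Gershgorin circle theorem, random spanning trees, interlacing polynomials.

## 1 Introduction

A positive definite (PD) matrix $M\in\mathbb R^{K\times K}$ assigns the squared distance $(f_i-f_j)^\top M(f_i-f_j)$ to feature vectors $f_i,f_j$. To learn $M$ without projecting onto the PD cone, Yang, Cheung and Hu [1] impose two kinds of linear constraints. The first requires, for nonzero scalars $s_i$, that

$$M_{ii}\ \ge\ \sum_{j\ne i}|s_iM_{ij}/s_j|\qquad\text{for all } i. \tag{1}$$

The second requires the signed graph of $M$ to be *balanced*. Their GDPA theorem then supplies the best scalars from the first eigenvector of $M$.

The two constraints serve different purposes. Constraint (1) alone certifies that $M$ is positive semi-definite (PSD), whatever its signs. Balance is added so that the discs can be aligned, and it makes the search space non-convex. *How much does balance distort the metrics that (1) could otherwise express?*

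In this paper, we answer this question for a single graph metric and for sums of graph metrics. Denote by $\beta_r(K)$ the infimum of the factors $\kappa$ such that every PD matrix $M$ satisfying (1) for some scalars admits graph metric matrices $B_1,\dots,B_r$ with

$$M\ \preceq\ B_1+\dots+B_r\ \preceq\ \kappa M. \tag{2}$$

We prove the following bounds.

| Case | Lower bound on $\beta_r(K)$ | Upper bound on $\beta_r(K)$ |
|---|---|---|
| $r=1$, $K$ odd | $K$ | $K$ |
| $r=1$, $K$ even | $K-\frac1{K-1}$ | $K$ |
| $r=2$, $K>4$ | $5/3$ | $1440$ |
| $r\ge3$, $K>2^r$ | $\frac{2^r+1}{2^r-1}$ | $\frac{2^r}{2^r-3-2\sqrt2}$ |
| $K\le2^r$ | $1$ | $1$ |

For one graph metric, we color the features along a random spanning tree. The analysis is an induction that realigns Gershgorin discs at every step. For several graph metrics, we color one feature at a time while tracking an extreme root of a mixed characteristic polynomial.

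Section 2 discusses earlier work, and Section 3 formulates the problem. Sections 4 and 5 treat one and several graph metrics, respectively. Section 6 gives consequences for metric learning, and Section 7 concludes.

## 2 Related Work

We group the closest work by topic.

### 2.1 Graph Balancing

To apply GDPA to an unbalanced Laplacian $L$, Dinesh, Cheung and Bajić [2] construct a balanced Laplacian $L_B$ subject to the one-sided condition $L_B\preceq L$. Rusnak and Tešić [3] balance signed networks along sampled spanning trees in order to study consensus. Our colorings in Section 4 are a weighted form of theirs. In contrast to both works, we bound the quadratic form from both sides and show that no balancing method does better. We know of no earlier determination of $\beta_1(K)$, even in order of magnitude.

Harary, Hsu and Miller [4] showed that a graph of chromatic number $k$ needs exactly $\lceil\log_2k\rceil$ bipartite subgraphs to cover its edges. Our elementary threshold $K\le 2^r$ is a signed analogue. Our contribution concerns $K>2^r$, where exact covering fails.

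### 2.2 Combinatorial Preconditioning

Boman *et al.* [5] identified the matrices satisfying (1) with those of factor width at most two. Avron *et al.* [6] studied the approximation of general matrices by diagonally dominant ones, which is the step before ours.

Moving a wrongly signed entry to the diagonal is the diagonal compensation of Axelsson and Kolotilina [7]. Bounding a condition number by a trace follows Spielman and Woo [8].

Signed diagonally dominant matrices are usually handled by doubling the nodes [9], or by preconditioners that retain unbalanced cycles [10]. Neither yields a balanced matrix on the original features. Cycle-rooted forests for Laplacians with a connection [11], [12] likewise retain such cycles. We instead use the ordinary spanning tree distribution, which ignores the signs.

### 2.3 Interlacing Polynomials

Section 5 uses the mixed characteristic polynomials of Marcus, Spielman and Srivastava [13]. Their extension to higher rank is due to Cohen, Bownik and Brändén; see [14], [15]. The univariate lower barrier is from Batson, Spielman and Srivastava [16], and barriers under iterated derivatives were studied by Leake and Ravichandran [17]. We add an adaptive labeling scheme, and a multivariate bound on the smallest root when each argument is repeated three times.

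## 3 Distortion of Graph Metrics

### 3.1 Signed Graphs and Balance

A symmetric matrix $M$ defines a signed graph on the nodes $1,\dots,K$. For $i\ne j$ with $M_{ij}\ne0$, it has an edge of magnitude $w_{ij}=|M_{ij}|$ and sign $\sigma_{ij}=-\operatorname{sign}(M_{ij})$. Non-edges have $w_{ij}=0$.

A *coloring* is a vector $\chi\in\{\pm1\}^K$. An edge is *consistent* with $\chi$ if $\sigma_{ij}=\chi_i\chi_j$. By the Cartwright–Harary theorem (see [1]), $M$ is balanced exactly when some coloring makes all edges consistent, *i.e.*,

$$\chi_i\chi_jM_{ij}\le0\qquad\text{for all } i\ne j. \tag{3}$$

As in [1], a *graph metric matrix* is a PD, balanced, irreducible matrix.

### 3.2 Problem Formulation

**Definition 1.** $\mathcal H_K$ is the set of PD $K\times K$ matrices that satisfy (1) for some nonzero scalars. For $M\in\mathcal H_K$, $\beta_r(M)$ is the infimum of $\kappa$ in (2) over graph metric matrices $B_1,\dots,B_r$. Thus $\beta_r(K)=\sup_{M\in\mathcal H_K}\beta_r(M)$.

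We make two reductions. First, each $B_k$ may be any balanced PSD matrix. If $\chi$ is its coloring, adding $\epsilon\big((K+1)I-\chi\chi^\top\big)$ makes it a graph metric matrix, and we let $\epsilon\downarrow0$.

Second, congruence by a positive diagonal matrix preserves (2) and (3). Congruence by $\operatorname{diag}(1/|s_i|)$ makes $M$ diagonally dominant, so we assume throughout that

$$x^\top Mx=\sum_{(i,j)\in\mathcal E}w_{ij}(x_i-\sigma_{ij}x_j)^2+\sum_iu_ix_i^2,\qquad u_i\ge0, \tag{4}$$

where $\mathcal E$ lists each edge once. We call the summands *edge terms* and *self-loop terms*.

**Remark.** Every term in (4) is balanced. Conversely, graph metric matrices lie in $\mathcal H_K$ by GDPA, and the matrices satisfying (1) for some scalars form the closed convex cone of factor width at most two [5]. Hence $\mathcal H_K$ is the PD part of the closed convex hull of the graph metric matrices, and $\beta_1(K)$ measures how far the search space of [1] is from being convex.

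## 4 Approximating with One Graph Metric

### 4.1 Balancing along a Spanning Tree

Given a coloring, we replace each inconsistent edge term by $2w_{ij}(x_i^2+x_j^2)$. The result is the balanced matrix

$$B=M+\sum_{(i,j)\text{ inconsistent}}w_{ij}\,c_{ij}c_{ij}^\top\ \succeq\ M,\qquad c_{ij}=e_i+\sigma_{ij}e_j. \tag{5}$$

As an example, a triangle with one negative edge and the constant coloring give

$$M=\begin{bmatrix}2&-1&1\\-1&2&-1\\1&-1&2\end{bmatrix},\qquad B=\begin{bmatrix}3&-1&0\\-1&2&-1\\0&-1&3\end{bmatrix}.$$

The eigenvalues of $M^{-1}B$ are $1,1,3$.

For a connected graph, we choose the coloring as follows. Draw a spanning tree $T$ with probability proportional to $\prod_{(i,j)\in T}w_{ij}$. Let $\sigma_T(i,j)$ be the product of the signs on its path from $i$ to $j$. Set $\chi_i=\sigma_T(1,i)$, so that $\chi_i\chi_j=\sigma_T(i,j)$, and denote the matrix (5) by $B_T$.

**Theorem 1.** *If $M$ in (4) is PD and its graph is connected, then*

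$$\mathbb E\,\operatorname{tr}\big(M^{-1}(B_T-M)\big)\le K-1. \tag{6}$$

*Moreover, $\beta_1(K)=K$ for odd $K$, and $K-\frac1{K-1}\le\beta_1(K)\le K$ for even $K$.*

In the example, $B$ is in fact a best balanced approximation, as Section 4.4 will show. The proof of Theorem 1 needs two lemmas.

### 4.2 Signs of Random Tree Paths

For a simple path $\gamma$, let $w(\gamma)$ and $\sigma(\gamma)$ be the products of its edge magnitudes and edge signs. Both equal $1$ for a one-node path. Write $N\setminus\gamma$ for a matrix $N$ with the rows and columns of the nodes of $\gamma$ deleted. The empty determinant is $1$. A *Stieltjes matrix* is a PD matrix with non-positive off-diagonal entries $N_{ij}=-w_{ij}$.

We use three classical facts. Here $L$ is the Laplacian of a connected graph with positive weights $w_{ij}$, and $Z$ is the total weight of its spanning trees.

1. The trees containing $\gamma$ have total weight $w(\gamma)\det(L\setminus\gamma)$. This is the matrix-tree theorem after contracting $\gamma$.
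2. The effective resistance is $R_{ab}=\det(L\setminus\{a,b\})/Z$. The Schur complement of $L$ onto $\{a,b\}$ has diagonal entries $1/R_{ab}$. Foster's identity states that $\sum_{(a,b)\in\mathcal E}w_{ab}R_{ab}=K-1$ [18].
3. For a Stieltjes matrix $N$, expanding Cramer's rule gives
$$(N^{-1})_{ij}=\sum_{\gamma:i\to j}w(\gamma)\frac{\det(N\setminus\gamma)}{\det N},$$
where the sum is over simple paths. In particular, $N^{-1}$ is entrywise positive if $N$ is irreducible.

Given edge signs, let $N^\sigma$ have the diagonal of $N$ and off-diagonal entries $-\sigma_{ij}w_{ij}$. We define a symmetric matrix $H(N)$ by inserting the signs into the paths of Fact 3, but not into the determinants:

$$H(N)_{ij}=\sum_{\gamma:i\to j}\sigma(\gamma)\,w(\gamma)\frac{\det(N\setminus\gamma)}{\det N}. \tag{7}$$

By Fact 3, $|H(N)_{ij}|\le(N^{-1})_{ij}$. The next lemma bounds $H(N)$ from below.

**Lemma 1.** *For every Stieltjes matrix $N$ and all edge signs, $N^\sigma\succ0$ and $H(N)\succeq(N^\sigma)^{-1}$.*

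*Proof.* We use induction on the size of $N$; size one is immediate. Both sides split over connected components, so assume that $N$ is irreducible. Let $z$ be the last node.

We first align all discs but one at zero. For a positive diagonal $D$, replacing $N$ by $DND$ transforms both $H(N)$ and the inverse of $N^\sigma$ by $X\mapsto D^{-1}XD^{-1}$. Take $D=\operatorname{diag}(v)$ with $v=N^{-1}e_z>0$. Then $DND\mathbf 1=v_ze_z$. We may therefore assume that

$$N=L+\theta e_ze_z^\top,\qquad\theta>0,$$

where $L$ is a connected Laplacian. For the rest of this proof, weights and random trees refer to this $L$.

Put $N'=L\setminus\{z\}$ and $H'=H(N')$. Then $\det N'=Z$ and $\det N=\theta Z$. By induction, $H'\succeq(N'^\sigma)^{-1}\succ0$.

If $z\in\gamma$, then $\det(N\setminus\gamma)=\det(L\setminus\gamma)$. Otherwise,

$$\det(N\setminus\gamma)=\det(L\setminus\gamma)+\theta\det(N'\setminus\gamma).$$

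Substituting into (7) and using Fact 1 gives

$$H(N)=\begin{bmatrix}H'&0\\0&0\end{bmatrix}+\frac1\theta\,\mathbb E[\chi\chi^\top],\qquad\chi_i=\sigma_T(i,z). \tag{8}$$

For $i\ne z$, let $m_i=\mathbb E\chi_i\in[-1,1]$ and $g_i=\sigma_{iz}w_{iz}$. By Fact 1,

$$m_i=\frac1Z\sum_{\gamma:i\to z}\sigma(\gamma)w(\gamma)\det(L\setminus\gamma).$$

Splitting off the last edge of $\gamma$ shows that $m=H'g$. Since $\mathbb E[\chi\chi^\top]\succeq(\mathbb E\chi)(\mathbb E\chi)^\top$, (8) yields

$$H(N)\succeq P:=\begin{bmatrix}H'&0\\0&0\end{bmatrix}+\frac1\theta\begin{bmatrix}m\\1\end{bmatrix}\begin{bmatrix}m\\1\end{bmatrix}^\top\succ0.$$

Direct multiplication verifies the first equality in

$$P^{-1}=\begin{bmatrix}H'^{-1}&-g\\-g^\top&\theta+g^\top m\end{bmatrix}\ \preceq\ \begin{bmatrix}N'^\sigma&-g\\-g^\top&\theta+\sum_i|g_i|\end{bmatrix}=N^\sigma.$$

The inequality uses the induction hypothesis and $|m_i|\le1$. Hence $N^\sigma\succ0$ and $(N^\sigma)^{-1}\preceq P\preceq H(N)$. ∎

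For positive graphs, it is well known that $(x_a-x_b)^2\le R_{ab}\,x^\top Lx$. We now extend this inequality to signed graphs with no loss in the constant.

**Lemma 2.** *Consider a connected signed graph, with $L$, $R_{ab}$ and $T$ defined from its edge magnitudes. For all nodes $a\ne b$ and all $x$,*

$$\mathbb E\big(x_a-\sigma_T(a,b)\,x_b\big)^2\ \le\ R_{ab}\;x^\top L^\sigma x. \tag{9}$$

*Proof.* With two nodes, equality holds. Otherwise, let $N=L\setminus\{a,b\}$, which is a Stieltjes matrix. Let $G=[g_a\ g_b]$, where $(g_a)_j=\sigma_{aj}w_{aj}$ for $j\notin\{a,b\}$, and likewise for $g_b$. Let $C$ be the principal block of $L^\sigma$ on $\{a,b\}$.

By Lemma 1, the Schur complement of $L^\sigma$ onto $\{a,b\}$ satisfies

$$C-G^\top(N^\sigma)^{-1}G\ \succeq\ Y:=C-G^\top H(N)G.$$

The entrywise bound on $H(N)$ and Fact 2 give

$$Y_{aa}\ge L_{aa}-|g_a|^\top N^{-1}|g_a|=1/R_{ab},$$

and similarly $Y_{bb}\ge1/R_{ab}$.

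A path from $a$ to $b$ is either the direct edge, or a path outside $\{a,b\}$ extended by one edge at each end. Hence, by Facts 1 and 2,

$$Y_{ab}=-\sum_{\gamma:a\to b}\sigma(\gamma)w(\gamma)\frac{\det(L\setminus\gamma)}{\det N}=-\frac{\mathbb E\,\sigma_T(a,b)}{R_{ab}}.$$

The Schur complement gives the minimum of $x^\top L^\sigma x$ for fixed $x_a,x_b$. Thus

$$R_{ab}\,x^\top L^\sigma x\ge x_a^2+x_b^2-2x_ax_b\,\mathbb E\,\sigma_T(a,b),$$

which is (9). ∎

### 4.3 Upper Bound in Theorem 1

*Proof.* Let $\pi_{ab}$ be the probability that the edge $(a,b)$ is inconsistent, *i.e.*, that $\sigma_T(a,b)=-\sigma_{ab}$. We keep only this event in (9) and use $L^\sigma\preceq M$:

$$\pi_{ab}\,(c_{ab}^\top x)^2\le R_{ab}\,x^\top Mx.$$

Choosing $x=M^{-1}c_{ab}$ gives $\pi_{ab}\,c_{ab}^\top M^{-1}c_{ab}\le R_{ab}$. By (5) and Foster's identity,

$$\mathbb E\operatorname{tr}\big(M^{-1}(B_T-M)\big)=\sum_{(a,b)\in\mathcal E}w_{ab}\,\pi_{ab}\,c_{ab}^\top M^{-1}c_{ab}\le\sum_{(a,b)\in\mathcal E}w_{ab}R_{ab}=K-1.$$

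This proves (6). For some tree, the PSD matrix $M^{-1/2}(B_T-M)M^{-1/2}$ therefore has trace at most $K-1$, and so $M\preceq B_T\preceq KM$. A disconnected graph is treated one component at a time. ∎

**Remark.** By Markov's inequality, a single random tree gives $B_T\preceq(2K-1)M$ with probability at least $1/2$.

### 4.4 Lower Bound in Theorem 1

*Proof.* The cases $K\le2$ are trivial. For $K\ge3$, consider the cycle with one negative edge,

$$x^\top Mx=\sum_{i=1}^{K-1}(x_i-x_{i+1})^2+(x_K+x_1)^2. \tag{10}$$

This matrix is in $\mathcal H_K$. Suppose that $M\preceq B\preceq\kappa M$, where $B$ is balanced with coloring $\chi$. The graph of $B$ is arbitrary.

Some edge of the cycle is inconsistent with $\chi$. Flipping the signs of coordinates in $M$, $B$ and $\chi$ together preserves consistency, and can move the negative edge to any position. After such flips and a cyclic renumbering, we may assume that (10) holds and $\chi_1=\chi_K$.

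Set $x_i=K+1-2i$ and $y_i=\chi_i|x_i|$. By (3), $B_{ij}y_iy_j=-|B_{ij}x_ix_j|$ for $i\ne j$. Hence

$$y^\top My\le y^\top By\le x^\top Bx\le\kappa\,x^\top Mx=4\kappa(K-1). \tag{11}$$

The negative edge contributes $4(K-1)^2$ to $y^\top My$. Each other edge contributes at least $(|x_i|-|x_{i+1}|)^2$. This equals $4$, except on the middle edge when $K$ is even.

Thus $y^\top My\ge4K(K-1)$ for odd $K$, and $y^\top My\ge4K(K-1)-4$ for even $K$. Dividing (11) by $4(K-1)$ completes the proof. ∎

## 5 Approximating with Several Graph Metrics

The cycle (10) is the sum of two balanced matrices: a path and an edge. A dense graph may need $\lceil\log_2K\rceil$ summands for an exact representation. Nevertheless, two always suffice up to a constant factor.

**Theorem 2.** *If $K\le2^r$, then $\beta_r(K)=1$. If $K>2^r$, then $\beta_r(K)\ge\frac{2^r+1}{2^r-1}$. For all $K$,*

$$\beta_2(K)\le1440,\qquad\beta_r(K)\le\frac{2^r}{2^r-3-2\sqrt2}\quad(r\ge3).$$

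The approximations are obtained just by deleting edge terms from (4) and multiplying by a constant. We first describe which edges are deleted, and then the polynomials that guide the choice.

### 5.1 Labeling the Nodes

Give each node a *label* $\ell_i\in\{\pm1\}^r$. The coordinates of the labels define $r$ colorings. An edge $(i,j)$ is inconsistent with all of them exactly when $\ell_i=-\sigma_{ij}\ell_j$, and we then call it *lost*.

Let $M_\ell\preceq M$ be (4) with the lost edge terms deleted. Assign each remaining term to a coloring with which it is consistent, self-loops arbitrarily. This writes $M_\ell$ as a sum of $r$ balanced PSD matrices. Therefore

$$M_\ell\succeq\alpha M,\ \alpha>0\quad\Longrightarrow\quad\beta_r(M)\le1/\alpha. \tag{12}$$

We *normalize* each term $X$ of (4) to $M^{-1/2}XM^{-1/2}$. The normalized terms sum to $I$. Let $A_i$ be the sum of the normalized self-loop at $i$ and the normalized edges $(i,j)$ with $j<i$, so that $\sum_iA_i=I$.

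**Lemma 3.** *The nodes can be numbered so that $\operatorname{tr}A_i\le2$ for all $i$.*

*Proof.* Let $U$ be a nonempty node set. The normalized terms with all endpoints in $U$ sum to a matrix that is at most $I$ and has rank at most $|U|$. Their total trace is therefore at most $|U|$. Each term has at most two endpoints, so the terms at some node of $U$ have total trace at most $2$. Starting from the full node set, place such a node last, remove it, and repeat. ∎

We fix this numbering. Once $\ell_1,\dots,\ell_{i-1}$ are chosen, we can split

$$A_i=\sum_{c\in\{\pm1\}^r}A_{i,c},$$

where $A_{i,c}$ collects the edges that would be lost if $\ell_i=c$. The self-loop is put in an arbitrary class. For the completed labeling,

$$M^{-1/2}M_\ell M^{-1/2}\ \succeq\ \sum_i\sum_{c\ne\ell_i}A_{i,c}\ =\ I-\sum_iA_{i,\ell_i}. \tag{13}$$

### 5.2 Mixed Characteristic Polynomials

For PSD $K\times K$ matrices $X_1,\dots,X_n$, define

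$$\mu[X_1,\dots,X_n](x)=\prod_{i=1}^n(1-\partial_{z_i})\,\det\Big(xI+\sum_iz_iX_i\Big)\Big|_{z=0}.$$

We use the following results of [13].

* **(M1)** The polynomial $\mu$ is monic of degree $K$, real-rooted, and affine in each $X_i$. If all $X_i$ have rank at most one, it is the characteristic polynomial of $\sum_iX_i$ (Theorem 4.1 and Corollary 4.4).
* **(M2)** If $\sum_iX_i=I$ and $\operatorname{tr}X_i\le\epsilon$ for all $i$, its largest root is at most $(1+\sqrt\epsilon)^2$ (Theorem 5.1).
* **(M3)** Suppose that one argument is an average of finitely many PSD matrices. Then it can be replaced by one of them without increasing the largest root. It can also be replaced by one of them without decreasing the smallest root. This follows from (M1) and Lemmas 3.2 and 3.5, applied to $\mu(x)$ and to $(-1)^K\mu(-x)$.

The upper bound in the next lemma is known [14, Lemma 2.7]. We give one argument for both bounds.

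**Lemma 4.** *Every eigenvalue of $\sum_iX_i$ lies between the smallest and largest roots of $\mu[X_1,\dots,X_n]$.*

*Proof.* Let $y$ be a unit eigenvector with eigenvalue $\lambda$. For each $i$, choose an orthonormal basis such that $X_i^{1/2}y$ is a multiple of its first vector. Let $\xi_i$ be the sum of the basis vectors with independent uniform signs, and put $v_i=X_i^{1/2}\xi_i$.

Then $\mathbb E\,v_iv_i^\top=X_i$, and $(y^\top v_i)^2=y^\top X_iy$ in every outcome. Thus $\lambda$ is always a Rayleigh quotient of $\sum_iv_iv_i^\top$. By (M3) and (M1), one outcome has all its eigenvalues at most the largest root of $\mu$, and one has all its eigenvalues at least the smallest root. ∎

For $r=2$, (M2) is too weak, because $(1+\sqrt2)^2>4$. In its place we use the following lemma, proved in the Appendix.

**Lemma 5.** *If $A_1,\dots,A_n$ are PSD, $\sum_iA_i=I$ and $\operatorname{tr}A_i\le2$ for all $i$, then every root of $\mu[A_1,A_1,A_1,\dots,A_n,A_n,A_n]$ exceeds $1/120$.*

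### 5.3 Proof of Theorem 2

*Exact representation.* Let $K\le2^r$. Each edge from $i$ to an earlier node rules out one label, and there are fewer than $2^r$ such edges. Greedy labeling thus loses no edge.

*Lower bound.* Let $n=2^r+1\le K$. Take $M\in\mathcal H_K$ to be the direct sum of $(n-2)I_n+\mathbf 1\mathbf 1^\top$ and $I_{K-n}$. Suppose that $B=B_1+\dots+B_r$ satisfies (2).

Two nodes $i\ne j$ among the first $n$ agree in the colorings of all the $B_k$, so $B_{ij}\le0$ by (3). Hence

$$2n\le(e_i+e_j)^\top B(e_i+e_j)\le(e_i-e_j)^\top B(e_i-e_j)\le2\kappa(n-2),$$

and $\kappa\ge n/(n-2)$.

*Upper bound for $r\ge3$.* Start from $\mu[A_1,\dots,A_K]$. By Lemma 3 and (M2), its largest root is at most $3+2\sqrt2$.

Visit the nodes in order. At node $i$, the argument $A_i$ is the average of the $2^r$ matrices $2^rA_{i,c}$. By (M3), we replace it by one of them without increasing the largest root, and we set $\ell_i$ to the chosen $c$. Earlier labels affect how $A_i$ is split, but not $A_i$ itself, so every step is valid.

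At the end, Lemma 4 gives $2^r\sum_iA_{i,\ell_i}\preceq(3+2\sqrt2)I$. The claim follows from (13) and (12).

*Upper bound for $r=2$.* Start from the polynomial of Lemma 5, and again visit the nodes in order. At node $i$, use (M3) three times to replace the copies of $A_i$ by

$$4A_{i,c_{i1}},\quad4A_{i,c_{i2}},\quad4A_{i,c_{i3}}$$

without decreasing the smallest root. There are four labels, so we can choose $\ell_i\notin\{c_{i1},c_{i2},c_{i3}\}$. At the end, Lemma 4 gives

$$\frac1{120}I\ \preceq\ 4\sum_i\sum_{k=1}^3A_{i,c_{ik}}\ \preceq\ 12\sum_i\sum_{c\ne\ell_i}A_{i,c}.$$

By (13), $M_\ell\succeq M/1440$, and (12) applies. ∎

## 6 Consequences for Metric Learning

Let $\mathcal X$ and $\mathcal Y$ be finite nonempty sets of nonzero feature differences, coming from similar and dissimilar sample pairs, respectively. Define the *separation ratio*

$$\Gamma(M)=\frac{\min_{y\in\mathcal Y}y^\top My}{\max_{x\in\mathcal X}x^\top Mx}.$$

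A distance threshold classifies all pairs correctly exactly when $\Gamma(M)>1$. The ratio is scale invariant, so the trace constraint of [1] does not affect it.

If $M\preceq B\preceq\kappa M$, then $\Gamma(B)\ge\Gamma(M)/\kappa$. On every dataset, restricting $\mathcal H_K$ to graph metrics therefore reduces the supremum of $\Gamma$ by at most a factor $K$. Restricting it to sums of three, four or five graph metrics costs less than $3.69$, $1.58$ or $1.23$, respectively.

The factor $K$ occurs on finite data. For odd $K\ge3$, take the cycle (10). For each coloring, put the vectors $x$ and $y$ of Section 4.4, written in the original coordinates, into $\mathcal X$ and $\mathcal Y$. Then $\Gamma(M)\ge K$. By the middle inequality in (11), which uses only balance, every graph metric has $\Gamma(B)\le1$. So no graph metric separates these data, although a diagonally dominant metric separates them by a factor $K$.

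Sums of graph metrics remain compatible with the framework of [1]. For fixed colorings and scalars, each summand has its own linear constraints, and a convex objective $Q(B_1+\dots+B_r)$ is jointly convex in the summands.

## 7 Conclusion

Among the metrics certified by Gershgorin discs, balance costs a factor of essentially $K$ in squared distance, and coloring along a random spanning tree attains this bound. A second graph metric reduces the cost to a constant, and the excess distortion then decays as $2^{-r}$.

Three points are left open: the additive gap of $1/(K-1)$ for even $K$, the best constant for two graph metrics (we did not optimize $1440$), and an efficient way to find the labels in Theorem 2, whose proof is existential.

## Appendix: Proof of Lemma 5

Write $\mathcal D=1+\frac d{dt}$ and $\delta=\frac{17}{120}=\frac18+\frac1{60}$. The proof uses $\frac2{15}<\delta<\frac17$.

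**One variable.** Call a real-rooted polynomial $h$, possibly constant, *good at $t_0$* if $h>0$ on $[t_0,\infty)$ and $h'(t_0)/h(t_0)\le15$. Its roots are then at most $t_0-\frac1{15}$.

We claim that $\mathcal Dh$ is good at $t_1=t_0-\frac1{16}$. This is the lower barrier step of [16]. The polynomial $\mathcal Dh$ is real-rooted and positive on $[t_1,\infty)$, and the claim is trivial for constant $h$.

Otherwise, let $\rho=h/h'$. To the right of the roots, $\rho$ is a multiple of the harmonic mean of the distances to them, and so it is concave. At $t_1$ this gives $\rho'\ge16(\frac1{15}-\rho)$, and therefore

$$\frac{(\mathcal Dh)'}{\mathcal Dh}=\frac{\rho+1-\rho'}{\rho(\rho+1)}\le\frac{17\rho-\frac1{15}}{\rho(\rho+1)}\le15.$$

The last inequality is equivalent to $15(\rho-\frac1{15})^2\ge0$. This proves the claim.

If $h$ is good at $0$, then $\mathcal D^2h$ is good at $-\frac18$. Moving a further $\frac1{60}$ to the left shrinks each distance to a root of $\mathcal D^2h$ by at most a quarter. Its logarithmic derivative at $-\delta$ therefore lies in $[0,20]$, and

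$$0<(\mathcal D^3h)(-\delta)\le21\,(\mathcal D^2h)(-\delta). \tag{14}$$

**Several variables.** A real polynomial $f$ is *stable* if it does not vanish when all variables have positive imaginary part. A real point $z$ is *above the roots* of $f$ if $f(y)>0$ whenever $y\ge z$ entrywise. Put $\Phi^i_f=\partial_if/f$. We use the following facts from [13].

* The operator $1+\partial_j$ preserves stability (Corollary 3.8, with all variables negated).
* Setting a variable to a real value preserves stability, unless the result is identically zero (Proposition 3.9).
* Above the roots of a stable $f$, each $\Phi_f^i$ is non-negative and non-increasing in every coordinate (Definition 5.4 and Lemma 5.7).

Let $f$ be stable, let $z$ be above its roots, and assume that $\Phi^j_f(z)\le15$. Put $g=(1+\partial_j)^3f$. We show that

$$z-\delta e_j\text{ is above the roots of }g,\qquad\Phi_g^i(z-\delta e_j)\le\Phi^i_f(z)\quad(i\ne j). \tag{15}$$

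For every $y\ge z$, the polynomial $t\mapsto f(y+te_j)$ is good at $0$. Hence $g(y-\delta e_j)>0$ by (14), which is the first assertion.

For the second, let $F(t)=f(z+te_j)$ and $F_i(t)=\partial_if(z+te_j)$. Fix $t$ with $\operatorname{Im}t>0$. The polynomial $s\mapsto f(z+se_i+te_j)$ has no root in the open upper half-plane, and it is nonzero at $s=0$ because $F$ is real-rooted. Its logarithmic derivative at $0$, which is $F_i(t)/F(t)$, thus has non-positive imaginary part.

By the classical partial fraction form of real rational functions with this property,

$$\frac{F_i(t)}{F(t)}=a-bt+\sum_k\frac{c_k}{t+d_k},\qquad b,c_k\ge0,$$

where the $-d_k<0$ are roots of $F$. Since $F_i/F\ge0$ for all $t\ge0$, we have $b=0$. Hence $F_i=aF+\sum_kc_kh_k$, where each $h_k=F/(t+d_k)$ is good at $0$.

The product rule gives $\mathcal D^3F=(t+d_k)\mathcal D^3h_k+3\mathcal D^2h_k$. At $t=-\delta$, (14) yields

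$$\mathcal D^3F\ \ge\ \big(d_k-\delta+\tfrac17\big)\mathcal D^3h_k\ \ge\ d_k\,\mathcal D^3h_k\ >\ 0.$$

Consequently,

$$\Phi^i_g(z-\delta e_j)=a+\sum_kc_k\frac{\mathcal D^3h_k(-\delta)}{\mathcal D^3F(-\delta)}\le a+\sum_k\frac{c_k}{d_k}=\Phi_f^i(z).$$

This proves (15).

**Iteration.** The polynomial $p(z)=\det(\sum_iz_iA_i)$ is stable [13, Proposition 3.6]. The point $\frac2{15}\mathbf 1$ is above its roots, and there $\Phi^i_p=\frac{15}2\operatorname{tr}A_i\le15$ for all $i$.

Apply (15) for $j=1,\dots,n$ in turn. The bound $15$ persists for every variable not yet processed. We conclude that $(\frac2{15}-\delta)\mathbf 1=-\frac1{120}\mathbf 1$ is above the roots of $q=\prod_j(1+\partial_j)^3p$.

Since $\sum_iA_i=I$ and $p$ is homogeneous of degree $K$,

$$\mu[A_1,A_1,A_1,\dots,A_n,A_n,A_n](x)=\Big[\prod_j(1-\partial_j)^3p\Big](x\mathbf 1)=(-1)^Kq(-x\mathbf 1).$$

The right-hand side is nonzero for all $x\le\frac1{120}$. ∎
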